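# The Gap Exponent of Moment Relaxations for Two-Stage Wasserstein Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast fixed-order moment relaxations of two-stage 2-Wasserstein distributionally robust optimization (2-WDRO) become tight as the radius $r$ decreases. Zhang and Zhong proved that the gap is $O(r)$, which is sharp for arbitrary samples. For $N$ independent samples from a distribution satisfying a margin condition, we show that the gap is $O(r^3+r\log N/N)$, uniformly over the first-stage decisions. Relaxation order two suffices for affine data, and no fixed order achieves an exponent above three on all instances. For right-hand-side uncertainty and relaxations that include products of constraints, we find the exact leading term of the large-sample gap. Its exponent is determined by the smallest faces of the dual recourse polytope on which the relaxation is inexact. Every integer exponent from three upward occurs at every order, and nondegenerate simple recourse gives an exponent of at least $2k+2$ at order $k$.

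## 1 Introduction

In two-stage optimization, a decision $x$ is chosen from a compact set $X\subseteq\mathbb R^{n_1}$ before an uncertain vector $\xi\in\Xi\subseteq\mathbb R^{n_0}$ is observed. It incurs a cost $f(x)$, followed by the recourse cost
$$
\begin{aligned}
F(x,\xi)&=\min_{x'\ge0}\{c(\xi)^\top x'+d(\xi):Ax'=B(\xi)x+b(\xi)\}\\
&=\max_u\{G_x(\xi,u):g(\xi,u)\ge0\}.
\end{aligned}\tag{1.1}
$$
Here $A\in\mathbb R^{n_2\times m_2}$, the maps $B,b,c,d$ are polynomial, $G_x=u^\top(B(\xi)x+b(\xi))+d(\xi)$, and $g=c(\xi)-A^\top u$. Throughout, $\Xi=\{h\ge0\}$ for a tuple $h$ of affine functions, and $\{u:g(\xi,u)\ge0\}$ is nonempty and bounded for each $\xi\in\Xi$.

Let $\hat\nu$ be the empirical measure of $N$ independent samples from a distribution $\nu$ on $\Xi$. The 2-WDRO problem minimizes $f(x)+v(x;r)$, where $v(x;r)$ is the worst-case mean of $F(x,\cdot)$ over the Euclidean 2-Wasserstein ball of radius $r$ around $\hat\nu$. By duality [8], with the multiplier written as $1/(4\eta)$,
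$$
v(x;r)=\inf_{\eta>0}\Big\{\frac{r^2}{4\eta}+\int V(\hat\xi,\eta)\,d\hat\nu(\hat\xi)\Big\},\qquad
V(\hat\xi,\eta)=\sup_{\xi\in\Xi}\Big[F(x,\xi)-\frac{\|\xi-\hat\xi\|^2}{4\eta}\Big].\tag{1.2}
$$

This problem is NP-hard. Hanasusanto and Kuhn [10] gave a copositive reformulation with semidefinite approximations. Zhang and Zhong [17] replaced each supremum in (1.2) by a moment relaxation of fixed order $k$ and proved that the gap is $O(r)$. They improved this to $O(r^2)$ for a class of single-stage problems, and gave a two-stage example against such an improvement. Dizon et al. [6] studied convergence as $k\to\infty$ at a fixed radius, for piecewise polynomial losses.

An error of $O(r)$ is also achieved by ignoring the ambiguity altogether. Sensitivity analysis identifies the linear term of $v$ in $r$ [2, 12], and higher terms for smooth losses [15]. For piecewise smooth losses, gradient regularization has error $O(r^2)$ plus a sampling term [7]. The existing bound therefore leaves open whether solving the semidefinite programs is more accurate than these cheaper methods.

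### 1.1 Outline of the relaxations

A *normalized truncated moment sequence* (tms) $y$ of order $k$ is a linear functional $q\mapsto\langle q,y\rangle$ on polynomials of degree at most $2k$, with $\langle1,y\rangle=1$. We write $\langle q\rangle$ when $y$ is understood.

**Standard relaxation.** Let $\mathscr Q[g,h]_t$ be the cone generated by the polynomials $a^2$, $g_ja^2$ and $h_la^2$ of degree at most $t$. Let $\mathscr S_k$ be the set of normalized tms that are nonnegative on $\mathscr Q[g,h]_{2k}$. The relaxation $v_k(x;r)$ of [17] replaces $V$ in (1.2) by
$$
V_k(\hat\xi,\eta)=\sup_{y\in\mathscr S_k}\Big\langle G_x-\frac{\|\xi-\hat\xi\|^2}{4\eta},\,y\Big\rangle.\tag{1.3}
$$

**Preordering relaxation.** Adding all products of constraints as generators gives values $V_k^{\rm pre}$ and $v_k^{\rm pre}$, with $v\le v_k^{\rm pre}\le v_k$. For affine data, $v_1^{\rm pre}$ is the first-order semidefinite relaxation with reformulation-linearization (RLT) inequalities.

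### 1.2 Overview of main results

**Question 1.1.** At a fixed relaxation order and with random samples, what power of $r$ describes the gap, and what determines that power?

A *basis* is an index set $J$ for which the column submatrix $A_J$ is invertible. Its basic variables and reduced costs are the polynomials
$$
\beta_j=\big(A_J^{-1}(B(\xi)x+b(\xi))\big)_j\quad(j\in J),\qquad
\gamma_l=c_l(\xi)-c_J(\xi)^\top A_J^{-1}A_l\quad(l\notin J).
$$
The basis is *optimal* at $\xi$ if all of these are nonnegative there. It is *relevant* for $x$ if it is optimal somewhere in $\Xi$. Its *critical functions* are the $\beta_j$, together with those $\gamma_l$ and $h_l$ that are not identically zero.

**Assumption 1.2.** There is $K>0$ such that the following hold for every $x\in X$.

(a) Take $m\le3$ entries $\ell_1,\dots,\ell_m$ from the list of critical functions of a relevant basis, at most one of which is not a basic variable. Then, for all $\epsilon_1,\dots,\epsilon_m>0$,
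$$
\nu(|\ell_1|\le\epsilon_1,\dots,|\ell_m|\le\epsilon_m)\le K\epsilon_1\cdots\epsilon_m.\tag{1.4}
$$

(b) $\int\|\nabla_\xi F(x,\xi)\|^2\,d\nu\ge1/K$.

Part (a) ensures that the gradient exists $\nu$-almost everywhere. It holds when $\Xi=\mathbb R^{n_0}$, $c$ is constant, and the right-hand side is Gaussian with uniformly positive definite covariance. It also holds when $\Xi$ is bounded, $\nu$ has a bounded density, and the functions in each such list have linearly independent gradients at their common zeros.

**Theorem 1.3.** *Under Assumption 1.2, suppose that either*

(i) *$B,b,c,d$ are affine, $c$ is constant or $\Xi$ is bounded, and $k\ge2$; or*

(ii) *$\Xi$ is bounded, $B,b,c$ have degree at most $D$ for some $D\ge1$, $\deg d\le2D$, and $2k\ge3D+2$.*

*Then there is $C$ such that, for every $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
0\le v_k(x;r)-v(x;r)\le C\Big(r^3+r\,\frac{\log(2N/\delta)}N\Big)\qquad\text{for all }x\in X,\ r>0.\tag{1.5}
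$$
*The same quantity bounds the suboptimality in the 2-WDRO problem of every minimizer of $f+v_k$. In case (i), both conclusions also hold for $v_1^{\rm pre}$.*

At the radii $r\asymp N^{-1/2}$ used in the experiments of [17], the guarantee improves from $N^{-1/2}$ to $N^{-3/2}\log N$. Example 3.4 shows that the gap can be at least quadratic at every order when Assumption 1.2(a) fails. Example 4.6 shows that both terms of (1.5) are necessary at every order, up to the logarithm.

Unlike the constant in [17], $C$ may grow with the number of bases. Theorem 3.5 gives a cubic bound with a polynomial constant for network recourse with Gaussian demands.

The second result concerns the large-sample problem, in which $\nu$ replaces $\hat\nu$ in (1.2).

**Theorem 1.4.** *Fix $x$. Suppose that $\Xi=\mathbb R^{n_0}$, $c$ is constant, $B,b,d$ are affine, and $F(x,\cdot)$ is not constant. Let the ball be centered at a distribution $\nu$ with a continuous density $0<f_\nu(\xi)\le C(1+\|\xi\|)^{-n_0-3}$. For each $k\ge1$, either $v_k^{\rm pre}=v$ for all small $r$, or there is an integer $m\ge2$ such that*
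$$
\lim_{r\to0}\frac{v_k^{\rm pre}(x;r)-v(x;r)}{r^{m+1}}\quad\text{exists in }(0,\infty).
$$

Theorem 4.1 identifies $m$ and the limit. When $\xi\mapsto B(\xi)x+b(\xi)$ is surjective, $m$ is the smallest dimension of a face of the dual polytope on which the relaxation is inexact. Every $m\ge2$ occurs for every $k$ (Corollary 4.4), while simple recourse gives $m\ge2k+1$ (Corollary 4.5).

Bounding the mass near the kinks of a loss is an idea from [7]. Exactness at samples far from the kinks is a local stability phenomenon of the kind studied in [5]. These two ideas alone give $O(r^2)$, since a fraction $O(r)$ of the samples lies near a kink and each may contribute $O(r)$. The further power of $r$ comes from Lemma 3.1, which shows that the relaxation also resolves a single kink. Exactness of semidefinite and RLT relaxations on simplices and boxes is studied in [1, 14, 16]. Theorem 4.1 converts such statements into rates in the radius.

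## 2 Preliminaries

In Sections 2 and 3 we assume (i) or (ii), and set $D=1$ in case (i). The letter $C$ denotes constants independent of $x,\hat\xi,y,\eta,r,N,\delta$.

### 2.1 Bases

Since the dual feasible sets are bounded, $A$ has full row rank, and Stiemke's lemma gives $w\ge(1,\dots,1)$ with $Aw=0$. Every $\xi\in\Xi$ has an optimal basis. For a basis $J$, put $\phi=c_J^\top\beta+d$ and $\tau_{lj}=(A_J^{-1}A_l)_j$. Direct substitution gives
$$
G_x=\phi-\sum_{j\in J}\beta_jg_j,\qquad g_l=\gamma_l+\sum_{j\in J}\tau_{lj}g_j\quad(l\notin J).\tag{2.1}
$$
We have $F=\phi$ wherever $J$ is optimal. The $\gamma_l$ are bounded on $\Xi$. All $\xi$-derivatives of positive order of $\phi,\beta_j,\gamma_l$ are bounded on $X\times\Xi$.

### 2.2 Moment estimates

**Lemma 2.1.** *There is $R$ such that every $y\in\mathscr S_k$ has the following properties.*

(a) *If $\deg a\le D$, then $0\le\langle g_ja^2\rangle\le R\langle a^2\rangle$. Moreover, $\langle g_j^2\rangle\le R\langle g_j\rangle\le R^2$.*

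(b) *Let $z=\xi-\xi_0$ with $\xi_0\in\Xi$. For $2\le|\alpha|\le2D$,*
$$
|\langle z^\alpha\rangle|+|\langle g_jz^\alpha\rangle|\le C\langle\|z\|^2\rangle.
$$
*If $\Xi$ is bounded, then also $\langle\|z\|^2\rangle\le C$.*

*Proof.* We use the standard identity
$$
(a+a')aa'=a\,a'^2+a'a^2.\tag{2.2}
$$
Suppose that $\Xi$ has diameter less than $\rho$. Farkas' lemma gives $\rho\pm z_i\in\mathscr Q[h]_1$, so $\rho^2-z_i^2\in\mathscr Q[h]_3$ by (2.2). Multiplying by squares of monomials and telescoping yields
$$
\rho^{2|\alpha|-2}\|z\|^2-z^{2\alpha},\quad \rho^{2|\alpha|}-z^{2\alpha}\ \in\mathscr Q[h]_{2|\alpha|+1}\qquad(\alpha\ne0).\tag{2.3}
$$
The polynomials $z^{2\alpha'}+z^{2\alpha''}\pm2z^{\alpha'+\alpha''}$ are squares. Hence $R-w^\top c\in\mathscr Q[h]_{D+2}$ for large $R$. As $w^\top g=w^\top c$, we obtain $R-g_j\in\mathscr Q[g,h]_{D+2}$.

In case (i), $g_j\le w^\top c$ is bounded on the feasible set. Farkas' lemma then gives $R-g_j\in\mathscr Q[g,h]_1$ for any upper bound $R$.

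In both cases $(R-g_j)a^2\in\mathscr Q[g,h]_{2k}$. This proves the first part of (a). The second follows from (2.2) applied to $g_j$ and $R-g_j$. For (b), split $\alpha=\alpha'+\alpha''$ with $1\le|\alpha'|,|\alpha''|\le D$, and use the squares above, part (a), and (2.3) when $\Xi$ is bounded. ∎

The next lemma is the linear estimate of [17] in the form needed here.

**Lemma 2.2.** *For $\hat\xi\in\Xi$ and $\eta>0$,*
$$
F(x,\hat\xi)\le V(\hat\xi,\eta)\le V_k(\hat\xi,\eta)\le F(x,\hat\xi)+C\eta.
$$
*Every $y\in\mathscr S_k$ whose objective value in (1.3) is at least $F(x,\hat\xi)$ satisfies $\langle\|\xi-\hat\xi\|^2\rangle\le C\eta^2$.*

*Proof.* Apply (2.1) with a basis optimal at $\hat\xi$, and drop the nonpositive terms $-\beta_j(\hat\xi)\langle g_j\rangle$. Lemma 2.1 and the Cauchy–Schwarz inequality give
$$
\langle G_x\rangle\le F(x,\hat\xi)+C\langle\|\xi-\hat\xi\|^2\rangle^{1/2}.
$$
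Here we used that $\phi$ is affine when $\Xi$ is unbounded. Both claims follow. ∎

Lower bounds will come from separation. If the feasible set has nonempty interior, the truncated quadratic module is closed [13, Theorem 2.5.2], and so is the truncated preordering. A polynomial outside the cone therefore has a negative value under some feasible normalized tms. To normalize a separating functional, first add a small multiple of a point evaluation.

### 2.3 The optimal multiplier

**Lemma 2.3.** *Let $\epsilon\min\{\eta,1\}\le\Psi_1(\eta)\le\Psi_2(\eta)\le C\eta$ for all $\eta>0$. There is $C'$, depending only on $\epsilon$ and $C$, such that for $r\le1/C'$ the difference*
$$
\inf_\eta\Big\{\frac{r^2}{4\eta}+\Psi_2(\eta)\Big\}-\inf_\eta\Big\{\frac{r^2}{4\eta}+\Psi_1(\eta)\Big\}
$$
*lies between the infimum and supremum of $\Psi_2-\Psi_1$ on $[r/C',C'r]$. If both $\Psi_i(\eta)/\eta\to\Lambda^2$ as $\eta\to0$, the interval can be shrunk so that its endpoints are $(1+o(1))\,r/(2\Lambda)$.*

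*Proof.* Both infima are at most $\sqrt C\,r$. For large $C'$, both objectives exceed $2\sqrt C\,r$ outside the interval. This proves the first claim. For the second, substitute $\eta=rs$ and divide by $r$. Both objectives converge uniformly on $[1/C',C']$ to $1/(4s)+\Lambda^2s$, whose unique minimizer is $1/(2\Lambda)$. ∎

## 3 The Gap of the Standard Relaxation

### 3.1 Proof of the cubic bound

Near a single kink, $u$ essentially moves along one edge of the dual polytope. If the edge is parametrized by $t\in[0,L]$, then $\langle t^2\rangle\le L\langle t\rangle$ would allow us to replace $y$ by a distribution on its two endpoints. The difficulty is that $\mathscr S_k$ does not constrain the products of $t$ with the other slacks to be nonnegative. We control these products through a third moment.

**Lemma 3.1.** *Let $y\in\mathscr S_k$, $t=g_j$, and $S=\sum_{i\in I}\langle g_i\rangle$ for an index set $I$. Suppose that a positive multiple of some $g_l$ has the form*
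$$
t'=L-t+q+\sum_{i\in I}\tau_ig_i,\qquad L>0,\quad\deg q\le D.
$$
*Then, for any vectors $a_j$ and $a_i$ $(i\in I)$,*
$$
\Big\langle\big\|ta_j+\sum_{i\in I}g_ia_i\big\|^2\Big\rangle\le L\|a_j\|^2\langle t\rangle+C\langle q^2\rangle^{1/2}+\frac CL\big(S+\langle q^2\rangle\big).\tag{3.1}
$$
*Here $C$ is polynomial in $R$, $|I|$, and a common upper bound on $L$, $|\tau_i|$, $\|a_i\|$ and $\|a_j\|$.*

*Proof.* Put $s=\sum_{i\in I}g_i$, $Y=\langle st^2\rangle\ge0$, and $\omega=\frac12(q+\sum_{i\in I}\tau_ig_i)+Ls$. Expansion gives
$$
t't^2+t(L-t+\omega)^2=L\,(Lt-t^2-2st^2+2t\omega)+t\omega^2.
$$
The left side belongs to $\mathscr Q[g,h]_{2k}$. By Lemma 2.1(a),
$$
\langle t^2\rangle+2Y\le L\langle t\rangle+2\langle t\omega\rangle+\frac RL\langle\omega^2\rangle.\tag{3.2}
$$
Cauchy–Schwarz for the positive semidefinite forms $(a,a')\mapsto\langle g_iaa'\rangle$ gives
$$
\sum_{i\in I}|\langle g_it\rangle|\le\sum_{i\in I}\sqrt{\langle g_i\rangle\langle g_it^2\rangle}\le\sqrt{SY}.\tag{3.3}
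$$
Consequently $2\langle t\omega\rangle\le R\langle q^2\rangle^{1/2}+Y+CS$. Also $\langle\omega^2\rangle\le C(S+\langle q^2\rangle)$ by Lemma 2.1(a). Substituting in (3.2), we get
$$
\langle t^2\rangle+Y\le L\langle t\rangle+R\langle q^2\rangle^{1/2}+\frac CL\big(S+\langle q^2\rangle\big).
$$
By (3.3), the left side of (3.1) is at most
$$
\|a_j\|^2\langle t^2\rangle+C\|a_j\|\sqrt{SY}+CS\le\|a_j\|^2(\langle t^2\rangle+Y)+C'S.
$$
The last two displays prove the claim. ∎

We next bound the gap at one sample. For a constant $M$, call a function $q$ *small* if $|q(\hat\xi)|\le M\eta$, and let $\mathbf 1[q]$ indicate this event.

**Proposition 3.2.** *There are $M,C,\eta_0>0$ such that, for $x\in X$, $\hat\xi\in\Xi$ and $\eta\le\eta_0$,*
$$
V_k-V\le C\eta\sum_J\sum_{j\in J}\mathbf 1[\beta_j]\Big(\eta+\sum_\ell\mathbf 1[\ell]+\sum_{i\in J\setminus\{j\}}\sum_{l\notin J}|\gamma_l(\hat\xi)|\,\mathbf 1[\beta_i\gamma_l]\Big).\tag{3.4}
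$$
*Here $J$ ranges over the relevant bases, and $\ell$ over the critical functions of $J$ other than the entry $\beta_j$.*

*Proof.* We take $M$ large. Constants depend on $M$ only when written $C_M$.

It suffices to consider $y\in\mathscr S_k$ with objective value $W\ge F(x,\hat\xi)$. Put $z=\xi-\hat\xi$ and $\bar\xi=\langle\xi\rangle\in\Xi$. Lemma 2.2 gives $\langle\|z\|^2\rangle\le C\eta^2$, hence $\|\bar\xi-\hat\xi\|\le C\eta$. Choose a basis $J$ optimal at $\bar\xi$. Its critical functions are at least $-C\eta$ at $\hat\xi$, so those that are not small exceed $M\eta$ there.

*Case 1: no basic variable is small.* Let $\sigma^2=\langle\|\xi-\bar\xi\|^2\rangle$ and $S=\sum_{j\in J}\langle g_j\rangle$. Expand (2.1) around $\bar\xi$. The linear term of $\phi$ has value zero under $y$, and $\beta_j(\bar\xi)\ge(M-C)\eta$. Lemma 2.1 gives
$$
W\le F(x,\bar\xi)-\frac{\|\bar\xi-\hat\xi\|^2}{4\eta}+\Big[C\sigma^2+C\sigma\sqrt S-(M-C)\eta S-\frac{\sigma^2}{4\eta}\Big].
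$$
The bracket is nonpositive for large $M$ and small $\eta_0$. Thus $W\le V$.

*Case 2: a basic variable and a second critical function are small.* The bound $W-V\le C\eta$ from Lemma 2.2 suffices.

*Case 3: $\beta_j$ is the only small critical function.* Put
$$
t=g_j,\qquad I=J\setminus\{j\},\qquad S=\sum_{i\in I}\langle g_i\rangle,\qquad\rho=\min_{i\in I}\beta_i(\hat\xi)>M\eta.
$$
If $I$ is empty, omit all terms containing $S$.

Wherever the reduced costs are nonnegative, (2.1) shows that the feasible part of the line $\{u:g_i=0,\ i\in I\}$ is $0\le t\le L(\xi)$, where
$$
L(\xi)=\min\{\gamma_l(\xi)/|\tau_{lj}|:\tau_{lj}<0\}.
$$
The index set is nonempty because the dual set is bounded, and $L(\cdot)$ is Lipschitz on $\Xi$. Let $l$ attain $L:=L(\hat\xi)\in[0,R]$. Then $t'=g_l/|\tau_{lj}|$ has the form in Lemma 3.1, possibly with $L=0$, where $q=(\gamma_l-\gamma_l(\hat\xi))/|\tau_{lj}|$. Lemma 2.1(b) and $\langle t'\rangle\ge0$ give
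$$
\langle q^2\rangle\le C\eta^2,\qquad0\le\langle t\rangle\le L+C(\eta+S).\tag{3.5}
$$

Let $a_0=\nabla\phi(\hat\xi)$, $a_i=\nabla\beta_i(\hat\xi)$, and $\pi=a_0-\sum_{i\in J}g_ia_i$. Expand (2.1) around $\hat\xi$. The Taylor remainders contribute at most $C\eta^2$ by Lemma 2.1(b). Since $\langle\|z-2\eta\pi\|^2\rangle\ge0$,
$$
W\le\phi(\hat\xi)-\beta_j(\hat\xi)\langle t\rangle-\rho S+\eta\langle\|\pi\|^2\rangle+C\eta^2.\tag{3.6}
$$

Define $\psi(\vartheta)=\phi(\hat\xi)-\beta_j(\hat\xi)\vartheta+\eta\|a_0-\vartheta a_j\|^2$. For $\vartheta\in\{0,L\}$, consider the point $\xi'=\hat\xi+2\eta(a_0-\vartheta a_j)$. As $M$ is large, it lies in $\Xi$ and has nonnegative reduced costs. Evaluate $G_x(\xi',\cdot)$ at the edge endpoint $t=0$ or $t=L(\xi')$, respectively. Since $|\beta_j(\xi')|\,|L(\xi')-L|\le C_M\eta^2$, we obtain
$$
V\ge\max\{\psi(0),\psi(L)\}-C_M\eta^2.\tag{3.7}
$$

We now bound $W$ in two ways. First, Lemma 2.1(a) gives $\langle\|\pi\|^2\rangle\le\|a_0\|^2+C(\langle t\rangle+S)$. With (3.5)–(3.7) and $\beta_j(\hat\xi)\ge-C\eta$, this yields
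$$
W-V\le C\eta L-(\rho-C\eta)S+C_M\eta^2.\tag{3.8}
$$

Second, suppose $L\ge\eta$. Let $\bar\psi$ be the affine function that agrees with $\psi$ at $0$ and $L$. It is obtained by replacing $\vartheta^2$ with $L\vartheta$. Lemma 3.1 and (3.6) give
$$
W\le\bar\psi(\langle t\rangle)-(\rho-C\eta/L)S+C\eta^2.
$$
The slope of $\bar\psi$ is at most $C\eta$. Hence (3.5) and (3.7) imply
$$
W-V\le-(\rho-C\eta/L)S+C_M\eta^2.\tag{3.9}
$$

If $L<\eta$, then (3.8) gives $W-V\le C_M\eta^2$. If $L\ge\eta$ and no product $\beta_i\gamma_l$ with $i\in I$ is small, then $\rho L\ge M\eta/C$, and (3.9) gives the same bound. In the remaining situation some $\beta_i\gamma_l$ is small, and (3.8) gives $W-V\le C_M\eta(\eta+|\gamma_l(\hat\xi)|)$. Each of these bounds is covered by (3.4). ∎

*Proof of Theorem 1.3.* Put $\theta=\log(2N/\delta)/N$. Let $E_x$ be the set of points at which, for some basis, $\|\nabla\phi\|$ and all critical functions exceed $\epsilon$. Assumption 1.2 gives
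$$
1/K\le C(\nu(E_x)+\epsilon)+\epsilon^2.
$$
We can therefore fix $\epsilon>0$ such that $\nu(E_x)\ge\epsilon$ for all $x\in X$.

The sets $E_x$ and the sets in (1.4) are fibers of finitely many semialgebraic sets, with parameters $x$ and $\epsilon_i$. They thus form a class of finite VC dimension [9]. By the relative deviation inequalities for such classes [4, Theorem 5.1], with probability at least $1-\delta$ every set $E$ in the class satisfies
$$
\hat\nu(E)\le2\nu(E)+C\theta,\qquad\nu(E)\le2\hat\nu(E)+C\theta.\tag{3.10}
$$
We work on this event. Lemma 2.2 gives $v_k-v\le Cr$, so we may assume that $r$ and $\theta$ are small.

Integrate (3.4) against $\hat\nu$. By (1.4) and (3.10), the first two terms contribute at most $C(\eta^3+\eta\theta)$. For the third, split the range of $|\gamma_l|$ into intervals $(a/2,a]$ with $a=C,C/2,C/4,\dots$. On each interval, the integrand is supported on
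$$
\{|\beta_j|\le M\eta,\quad|\beta_i|\le2M\eta/a,\quad|\gamma_l|\le a\}.
$$
This set has $\hat\nu$-measure at most $C(\eta^2+\theta)$, and the weights $a$ are summable. Thus
$$
\int(V_k-V)\,d\hat\nu\le C(\eta^3+\eta\theta)\qquad(\eta\le\eta_0).\tag{3.11}
$$

For $\hat\xi\in E_x$ and small $\eta$, moving to $\hat\xi+2\eta\nabla\phi(\hat\xi)$ shows that $V-F\ge\eta\epsilon^2/2$. Moreover, $\hat\nu(E_x)\ge\epsilon/4$ by (3.10), and $V$ is nondecreasing in $\eta$. Lemma 2.3 therefore applies to $\Psi_1=\int(V-F)\,d\hat\nu$ and $\Psi_2=\int(V_k-F)\,d\hat\nu$, uniformly in $x$. With (3.11), it proves (1.5).

If $\bar x$ minimizes $f+v_k$, then $(f+v)(\bar x)\le(f+v_k)(x)$ for every $x\in X$. This gives the bound on its suboptimality.

It remains to treat $v_1^{\rm pre}$ in case (i). By Farkas' lemma, a product of two affine functions that are nonnegative on the feasible set has a nonnegative value under every feasible tms. Hence $0\le\langle g_ig_j\rangle\le R\langle g_i\rangle$, and $\langle\|z\|^2\rangle\le C$ when $\Xi$ is bounded. Inequality (3.1) follows directly from these bounds and $\langle tt'\rangle\ge0$. Since the $\beta_j$ are affine, no other step uses moments of degree above two. ∎

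The next two examples concern the hypotheses on the order and on the distribution.

**Example 3.3.** Order one without products is insufficient, even with a redundant ball constraint. Let $\Xi=\mathbb R$ and $F(\xi)=\max\{\xi u:-1\le u\le1\}$, and add $4-u^2\ge0$. A first-order tms can have $\langle u\rangle=\pm1$ and $\langle u^2\rangle=4$. Substituting $\xi=\hat\xi+2\eta u$ gives $V_1=|\hat\xi|+4\eta$, whereas $V=|\hat\xi|+\eta$. The gap equals $r$ for every sample set.

**Example 3.4.** Center the ball at the uniform distribution $\nu$ on $\Xi=[0,1]$, and let
$$
F(\xi)=\max\{-\xi-\xi u:0\le u\le1\}=-\xi.
$$
The basic variable $\xi$ coincides with a support constraint, so (1.4) fails. We claim that $v_k-v=\Omega(r^2)$ for every $k\ge2$.

The polynomial $zu+z^2$ is not in the quadratic module generated by $z,1-z,u,1-u$. Indeed, comparing constant and linear terms would force every sum-of-squares multiplier to vanish at the origin. The quadratic part would then be positive semidefinite, which it is not. Separation gives an order-$k$ tms and $\epsilon>0$ with $\langle zu+(z-w)^2\rangle\le-\epsilon$ for $0\le w\le\epsilon$.

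For small $\eta$, the substitution $\xi=4\eta z$ produces an element of $\mathscr S_k$. At $\hat\xi=2\eta+4\eta w$, its objective value is
$$
V(\hat\xi,\eta)-4\eta\langle zu+(z-w)^2\rangle.
$$
Hence $\int(V_k-V)\,d\nu\ge16\epsilon^2\eta^2$, and Lemma 2.3 proves the claim.

### 3.2 Refined estimates for network recourse

For network recourse, an isolation argument in the style of smoothed analysis [3] replaces the sum over bases.

**Theorem 3.5.** *Suppose that $A$ is totally unimodular, $c$ is a constant vector of positive integers, $B$ is constant, $b(\xi)=\xi$, $d=0$, and $\Xi=\mathbb R^{n_2}$. Let $\nu$ be Gaussian with covariance at least $\sigma^2I$. For every $x$, $N$, $r>0$ and $k\ge2$,*
$$
\mathbb E[v_k(x;r)-v(x;r)]\le\frac{\mathscr Cr^3}{\sigma^2},\qquad\mathbb P[v_k(x;r)\ne v(x;r)]\le\frac{\mathscr CNr^2}{\sigma^2},
$$
*where $\mathscr C$ is a fixed polynomial in $m_2$ and $\|c\|_\infty$.*

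*Proof.* The entries of $A_J^{-1}$ and $A_J^{-1}A$ lie in $\{0,\pm1\}$. The vertices of $P=\{g\ge0\}$ are thus integral, and they are nonzero because $c>0$. We may choose a polynomially bounded $R\ge1$ that bounds $\|u\|$ and every $g_j$ on $P$. Write $\mathscr C$ for any polynomial bound.

Take a basis optimal at $\hat\xi$, let $\beta_j$ be its smallest basic variable, and repeat Case 3 of Proposition 3.2. Now $q=0$, there are no Taylor remainders, and $L(\xi)$ is a constant integer. The points used for (3.7) are always feasible. So (3.6)–(3.9) hold for every $\eta>0$ without their $\eta^2$ terms, with (3.9) requiring only $L>0$. Their constants are polynomial. Use (3.8) if $L=0$ and (3.9) if $L\ge1$. We find that $V_k=V$ whenever at most one basic variable is below $\mathscr C\eta$.

Since $V=\max_{u\in P}\{G_x(\hat\xi,u)+\eta\|u\|^2\}$, we have $\eta\le V-F\le R^2\eta$. The infimum in (1.2) can thus be restricted to $\eta\le Rr$. Also $V_k-V\le\mathscr C\eta$ by the proof of Lemma 2.2. Call a sample *bad* if every optimal basis has two basic variables below $\epsilon=\mathscr CRr$. Then $v_k-v\le\mathscr Cr\,\hat\nu(\text{bad})$, so it suffices to show $\nu(\text{bad})\le\mathscr C\epsilon^2/\sigma^2$.

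Perturb $c$ to $c'>0$ so that all reduced costs become nonzero and the negative ones stay negative. Each right-hand side $\zeta$ then has a unique optimal solution $x'(\zeta)$ for $c'$. Its optimal bases are also optimal for $c$. Let $E_{ij}$ consist of those $\zeta$ that have such a basis containing $i$ and $j$, with $x_i'(\zeta),x_j'(\zeta)\le\epsilon$. For $\zeta\in E_{ij}$ and $s,t\ge0$,
$$
x'(\zeta+sA_i+tA_j)=x'(\zeta)+se_i+te_j.
$$
Two points of $E_{ij}$ in the same translate of $\operatorname{span}(A_i,A_j)$ can be shifted in this way to a common point. Their solutions therefore agree outside $\{i,j\}$. Thus $E_{ij}$ meets each such plane inside a parallelogram of area at most $n_2\epsilon^2$. The conditional Gaussian density on the plane is at most $1/(2\pi\sigma^2)$. Summing over pairs gives
$$
\nu(\text{bad})\le\binom{m_2}2\frac{n_2\epsilon^2}{2\pi\sigma^2}.\qquad∎
$$

## 4 The Gap of the Preordering Relaxation

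We now work in the setting of Theorem 1.4. Let $P=\{u:g(u)\ge0\}$, and write $G_x(\xi,u)=\pi(u)^\top\xi+\pi_0(u)$ with $\pi,\pi_0$ affine. Let $\mathscr T$ be the set of normalized tms in $u$ satisfying $\langle g^\alpha a^2\rangle\ge0$ whenever $|\alpha|+2\deg a\le2k$. Then
$$
V_k^{\rm pre}=\sup_{y\in\mathscr T}\big\langle G_x(\hat\xi,\cdot)+\eta\|\pi\|^2\big\rangle,\qquad V=\max_P\big\{G_x(\hat\xi,\cdot)+\eta\|\pi\|^2\big\}.\tag{4.1}
$$
Completing the square gives one inequality in each identity. Substituting $\xi=\hat\xi+2\eta\pi(u)$ gives the other.

For a nonempty face $\Phi$ of $P$, including $P$ itself, let $s_\Phi$ be the sum of the $g_j$ that vanish on $\Phi$. Put $\mathscr T_\Phi=\{y\in\mathscr T:\langle s_\Phi\rangle=0\}$, and define the gap on the face by
$$
e_\Phi(w)=\sup_{y\in\mathscr T_\Phi}\big\langle w^\top\pi+\|\pi\|^2\big\rangle-\max_\Phi\big\{w^\top\pi+\|\pi\|^2\big\}\ge0.
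$$
We call $\Phi$ *exact* if $e_\Phi\equiv0$. Its *rank* is the dimension of the linear space $E_\Phi$ parallel to $\pi(\Phi)$.

We call $\Phi$ *active* if it equals $\operatorname{argmax}_PG_x(\xi,\cdot)$ for some $\xi$. Its *cell* is then
$$
N_\Phi=\{\xi:\Phi\subseteq\operatorname{argmax}_PG_x(\xi,\cdot)\}.
$$
This is an affine preimage of the normal cone of $\Phi$, and its affine hull is a translate of $E_\Phi^\perp$. Its relative interior is the set where the optimal face equals $\Phi$. Its relative boundary consists of cells of larger rank. If $\pi$ is injective, every face is active and rank equals dimension.

### 4.1 The leading term

**Theorem 4.1.** *If every active face is exact, then $v_k^{\rm pre}=v$ for all small $r$. Otherwise, let $m$ be the smallest rank of an inexact active face, and let $\Lambda^2=\int\|\nabla_\xi F\|^2\,d\nu$. Then $m\ge2$ and*
$$
v_k^{\rm pre}(x;r)-v(x;r)=(\kappa+o(1))\Big(\frac r{2\Lambda}\Big)^{m+1},\qquad
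\kappa=\sum_\Phi\Big(\int_{N_\Phi}f_\nu\Big)\Big(\int_{E_\Phi}e_\Phi\Big)\in(0,\infty).
$$
*The sum is over active faces of rank $m$. Each integral uses Lebesgue measure of the appropriate dimension, with evaluation in dimension zero.*

We first show that a tms near a face can be moved onto it at a proportional cost.

**Lemma 4.2.** *The set $\mathscr T$ is compact. Every $y\in\mathscr T_\Phi$ annihilates the polynomials of degree at most $2k$ that vanish on $\Phi$. Moreover,*
$$
\operatorname{dist}(y,\mathscr T_\Phi)\le C\langle s_\Phi,y\rangle\qquad(y\in\mathscr T).
$$

*Proof.* For each polynomial $q$ there is $C_q$ such that $C_q\pm q$ are nonnegative combinations of products of at most $\deg q$ constraints. For affine $q$ this is Farkas' lemma. It extends to products through
$$
2(aa'\pm qq')=(a+q)(a'\pm q')+(a-q)(a'\mp q'),
$$
and then to sums. Hence $\mathscr T$ is compact, and
$$
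|\langle g_jq\rangle|\le C_q\langle g_j\rangle\qquad(\deg q\le2k-1).\tag{4.2}
$$
A polynomial of degree at most $2k$ that vanishes on $\Phi$ has the form $\sum g_jq_j$, where the $g_j$ vanish on $\Phi$ and $\deg q_j\le2k-1$. This proves the second assertion.

Let $S=\langle s_\Phi,y\rangle$, and let $\mathrm{pr}$ be the orthogonal projection onto the affine hull of $\Phi$. Define $y'$ by $\langle q,y'\rangle=\langle q\circ\mathrm{pr},y\rangle$. Since $q-q\circ\mathrm{pr}$ vanishes on $\Phi$, (4.2) gives $\|y'-y\|\le CS$.

Let $y_\Phi$ be the tms of the uniform distribution on $\Phi$. If $g^\alpha$ vanishes on $\Phi$, both $y'$ and $y_\Phi$ annihilate $g^\alpha a^2$. Otherwise, $g^\alpha$ is positive on the relative interior of $\Phi$. Writing $a'=a\circ\mathrm{pr}$ and using the coefficient norm, we then have
$$
\langle g^\alpha a^2,y'\rangle=\langle g^\alpha a'^2,y'\rangle\ge-CS\|a'\|^2,\qquad\langle g^\alpha a^2,y_\Phi\rangle\ge\|a'\|^2/C.
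$$
Thus $(y'+C^2Sy_\Phi)/(1+C^2S)$ belongs to $\mathscr T_\Phi$ and is within $O(S)$ of $y$. ∎

Write $\Delta=V_k^{\rm pre}-V$. By compactness, $e_\Phi$ is continuous and $V_k^{\rm pre}\le F+C\eta$.

**Lemma 4.3.** (a) *If $\pi(\Phi)$ is a simplex, then $\Phi$ is exact. In particular, faces of rank zero or one are exact.*

(b) *Let $\Phi$ be active and $H\ge0$. There is $M$ such that*
$$
\Delta(\xi_0+\eta w,\eta)=\eta\,e_\Phi(w)
$$
*whenever $\eta\le1/M$, $\|w\|\le H$, and $\xi_0\in N_\Phi$ is at distance at least $M\eta$ from the relative boundary of $N_\Phi$.*

*Proof.* (a) Let $p_i$ be the vertices of $\pi(\Phi)$, and let $\ell_i(u)$ be the barycentric coordinates of $\pi(u)$. On $\Phi$,
$$
w^\top\pi+\|\pi\|^2=\sum_i\ell_i\,(w^\top p_i+\|p_i\|^2)-\sum_{i<j}\ell_i\ell_j\|p_i-p_j\|^2.
$$
For $y\in\mathscr T_\Phi$, Farkas' lemma and Lemma 4.2 give $\langle\ell_i\rangle\ge0$, $\sum_i\langle\ell_i\rangle=1$ and $\langle\ell_i\ell_j\rangle\ge0$. Hence $e_\Phi(w)=0$.

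(b) For a vertex $u'\notin\Phi$, the function $F-G_x(\cdot,u')$ is affine on $N_\Phi$ and positive on its relative interior. It is either a positive constant or at least a fixed multiple of the distance to the relative boundary. Checking vertices therefore gives $\epsilon>0$, independent of $M$, with
$$
G_x(\xi_0,u)\le F(x,\xi_0)-\epsilon M\eta\,s_\Phi(u)\qquad(u\in P).
$$
This inequality is affine, so it holds under every $y\in\mathscr T$.

The objective in (4.1) is $G_x(\xi_0,\cdot)+\eta(w^\top\pi+\|\pi\|^2)$. Replacing $y$ by its nearest point in $\mathscr T_\Phi$ increases the first term by at least $\epsilon M\eta\langle s_\Phi\rangle$. By Lemma 4.2, it decreases the second by at most $C(1+H)\eta\langle s_\Phi\rangle$. For large $M$, the relaxed maximum is thus attained in $\mathscr T_\Phi$. Comparing vertices shows that the true maximum is attained in $\Phi$. Subtracting the two gives the claim. ∎

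*Proof of Theorem 4.1.* Lemma 4.3(a) gives $m\ge2$. If every active face is exact, put $m=n_0+1$. Let $\Sigma_j$ be the union of the cells of rank at least $j$.

We claim that for each $j\le m$ there is $H_j$ such that, for small $\eta$,
$$
\Delta(\hat\xi,\eta)=0\quad\text{whenever }\operatorname{dist}(\hat\xi,\Sigma_j)>H_j\eta.\tag{4.3}
$$
This is vacuous for $j=0$. Suppose it holds for some $j<m$. Let $M$ be given by Lemma 4.3(b) for $H_j$ and all active faces, and set $H_{j+1}=H_j+M$. Consider a point within $H_j\eta$ of $\Sigma_j$ but farther than $H_{j+1}\eta$ from $\Sigma_{j+1}$. It satisfies the hypotheses of Lemma 4.3(b) for a face of rank $j$. That face is exact, so $\Delta=0$ at the point. This proves (4.3).

If every active face is exact, then $\Sigma_m$ is empty, and $\Delta\equiv0$ for small $\eta$.

Otherwise, take an active face $\Phi$ of rank $m$, a point $\xi_0$ in the relative interior of $N_\Phi$, and $w\in E_\Phi$. For small $\eta$, the distance from $\xi_0+\eta w$ to $\Sigma_m$ is $\eta\|w\|$. Lemma 4.3(b) and (4.3) show that $e_\Phi(w)=0$ if $\|w\|>H_m$. Hence $\kappa<\infty$. Also $\kappa>0$, since $f_\nu>0$ and some $e_\Phi$ is continuous and nonzero on $E_\Phi$.

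Distinct cells of rank $m$ are either a positive distance apart or intersect inside $\Sigma_{m+1}$. In the latter case, Hoffman's error bound shows that a point within $H_m\eta$ of both is within $C\eta$ of their intersection. So, outside a $C\eta$-neighborhood of $\Sigma_{m+1}$, the tubes
$$
\{\xi_0+\eta w:\xi_0\in N_\Phi,\ w\in E_\Phi,\ \|w\|\le H_m\}
$$
are disjoint, cover the support of $\Delta$, and satisfy Lemma 4.3(b). By the decay of $f_\nu$, the excluded neighborhood has $\nu$-measure $O(\eta^{m+1})$. As $\Delta\le C\eta$,
$$
\int\Delta\,d\nu=\eta^{m+1}\sum_\Phi\int_{N_\Phi}\int_{E_\Phi}e_\Phi(w)f_\nu(\xi_0+\eta w)\,dw\,d\xi_0+O(\eta^{m+2}).
$$
By dominated convergence, this equals $(\kappa+o(1))\eta^{m+1}$.

Finally, at each interior point of a full-dimensional cell, $V=F+\eta\|\nabla_\xi F\|^2$ for small $\eta$. Both $\int(V-F)\,d\nu$ and $\int(V_k^{\rm pre}-F)\,d\nu$ are therefore asymptotic to $\Lambda^2\eta$. They are nondecreasing in $\eta$, and $\Lambda>0$ because $F$ is not constant. Lemma 2.3 completes the proof in both cases. ∎

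### 4.2 Which exponents occur

**Corollary 4.4.** *For every $k\ge1$ and $m\ge2$, there is a polytope $P\subseteq\mathbb R^m$ for which $F(\xi)=\max_{u\in P}u^\top\xi$ satisfies $v_k^{\rm pre}-v=\Theta(r^{m+1})$.*

*Proof.* Call a finite subset of the unit sphere *determining* if every polynomial of degree at most $k$ that vanishes on it vanishes on the sphere. This is a full-rank condition, so it is preserved by small perturbations. Choose $2km+1$ disjoint determining sets such that no $m+1$ of their points lie in a hyperplane. Let $P$ be their convex hull, described by its facets. Every proper face is a simplex and hence exact.

Suppose that $e_P(0)=0$. By separation, $1-\|u\|^2$ is then a sum of terms $g^\alpha a^2$ of degree at most $2k$. Each term must vanish at every vertex. Since $g^\alpha$ vanishes at no more than $2km$ vertices, $a$ vanishes on one of the determining sets, and hence on the sphere. The sum then has zero gradient on the sphere, a contradiction. Thus $e_P(0)>0$, and Theorem 4.1 applies. ∎

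For simple recourse, the exponent grows linearly with the order.

**Corollary 4.5.** *If $P$ is a box and $\pi$ is injective, then $v_k^{\rm pre}-v=O(r^{2k+2})$. For each $k$, some such instance has gap $\Omega(r^{4k+2})$.*

*Proof.* We use the Sherali–Adams argument [16]. A face of dimension $j\le2k$ has coordinates $\ell_1,\dots,\ell_j\in[0,1]$. On this face, a convex quadratic $q$ can be written as
$$
q=\sum_{s\in\{0,1\}^j}q(s)\prod_i\ell_i^{s_i}(1-\ell_i)^{1-s_i}-\sum_i\lambda_i\ell_i(1-\ell_i),\qquad\lambda_i\ge0.
$$
Under $y\in\mathscr T_\Phi$, all displayed products have nonnegative values, and those in the first sum add up to one. The face is therefore exact, so every inexact face has rank at least $2k+1$.

For the lower bound, let $n=4k+1$ and $P=[-1,1]^n$. Take $\pi_0=0$ and an invertible linear $\pi$ with
$$
\|\pi(u)\|^2=(n+1)\|u\|^2-\Big(\sum_iu_i\Big)^2.
$$
Laurent [11] constructed a normalized functional of degree $n-1=4k$ that is nonnegative on squares and annihilates $(\sum_iu_i)^2$ and all multiples of $u_i^2-1$. Modulo $u_i^2-1$, we have $1\pm u_i=(1\pm u_i)^2/2$. Each generator $g^\alpha a^2$ thus becomes a square of degree at most $4k$, so the functional restricts to an element of $\mathscr T$. It assigns $\|\pi\|^2$ the value $n(n+1)$, while the maximum on $P$ is $n(n+1)-1$. Hence $m\le4k+1$. ∎

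**Example 4.6.** Both terms in (1.5) are needed. Fix $k\ge2$ and take the polygon from Corollary 4.4 with $m=2$. Let $F(x,\xi)=\max_{u\in P}u^\top(\xi-x)$, let $X$ be the unit disk, and let $\nu$ be standard Gaussian. Assumption 1.2 holds, since the right-hand side is Gaussian and $\|\nabla_\xi F\|=1$.

For fixed $r$, the empirical values converge to their large-sample counterparts, by the law of large numbers and monotonicity in $\eta$. The limiting gap at $x=0$ is $\Omega(r^3)$, because $v_k\ge v_k^{\rm pre}$.

For finite $N$, some sample lies in $X$ except with exponentially small probability. Choose $x$ equal to that sample. By (4.1), its subproblem has gap at least $\eta\,e_P(0)$. Lemma 2.3 then gives $v_k(x;r)-v(x;r)=\Omega(r/N)$ for small $r$.

## 5 Concluding Remarks

For random data, the accuracy of a fixed-order moment relaxation is governed by the faces of the dual recourse polytope. Under Assumption 1.2, the standard relaxation handles vertices and edges well enough to leave only a cubic error. It therefore captures both the linear and the quadratic terms of the cost of robustness. Two-dimensional faces prevent a better general rate at any fixed order.

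Our results are limited to Wasserstein order two and polyhedral supports. Two further questions remain. The first is whether Theorem 4.1 has an analogue for the standard relaxation, where (4.2) is unavailable. The second is whether the polynomial constant of Theorem 3.5 extends to uncertain second-stage costs.

## References

1. K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Program.* 124, 2010.
2. D. Bartl, S. Drapeau, J. Obłój and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477, 2021.
3. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
4. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
5. D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas. On the local stability of semidefinite relaxations. *Math. Program.* 193, 2022.
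6. N. D. Dizon, Q. Y. Huang, T. D. Chuong, G. Li and V. Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.
7. R. Gao, X. Chen and A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.* 72, 2024.
8. R. Gao and A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023.
9. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
10. G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66, 2018.
11. M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.* 28, 2003.
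12. H. Lei, Q. Shu and H. Sun. Joint first-order sensitivity analysis of two-stage Wasserstein distributionally robust optimization with conic recourse. arXiv:2612.38542, 2026.
13. J. Nie. *Moment and Polynomial Optimization.* SIAM, 2023.
14. Y. Qiu and E. A. Yıldırım. On exact and inexact RLT and SDP-RLT relaxations of quadratic programs with box constraints. arXiv:2303.06761, 2023.
15. N. Sauldubois. Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345, 2026.
16. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.
17. S. Zhang and S. Zhong. Moment relaxations for data-driven Wasserstein distributionally robust optimization. arXiv:2505.19278, 2025.
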